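# On the Growth of Smallest Descriptions of the Value Function and the Efficient Frontier of a Mixed Integer Linear Optimization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient frontier (EF) of a multiobjective mixed integer linear optimization problem (MILP), and with it the restricted value function (RVF), can be described by a finite set of integer parts of solutions. We determine how the size $\mu(t)$ of a smallest description grows when the right-hand side is $b+tb'$. With $\ell+1$ objectives, $\mu(t)=\Theta(t^\alpha\log^\beta t)$ along residue classes, and the pairs that occur are exactly the nonnegative integers with $\alpha+\beta\le\ell$. We then allow binary variables to carry big-M coefficients that grow with $t$. The possible exponents of $t$ become the values of an explicit finite family of matrix games. For three objectives they are $0,\frac12,1,2$, and every nonnegative rational occurs for some $\ell$. The exponents are computable, and these results also hold for descriptions with a fixed error tolerance. Finally, big-M coefficients produce orders such as $t\log^*t$, and even without them it is undecidable whether the leading constant has a given value.

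## 1 Introduction

This study concerns the number of integer assignments needed to describe the EF of a multiobjective MILP. Fallah, Ralphs, and Boland (2023) showed that the EF and the RVF carry the same information, and that both are described by any set of integer parts whose *stability regions* cover the domain of the RVF. They also observed that stability regions can overlap, so that a description need not contain every efficient integer part. We ask how large a smallest description becomes as the demands and capacities of a fixed model grow.

Without continuous variables, a smallest description has one element for each nondominated point, and lattice point counting answers the question. With continuous variables, its size is the optimal value of a growing set covering problem. We show that this value still obeys a simple law, whose possible forms depend only on the number of objectives. Big-M coefficients change the law, and we determine the resulting exponents as well.

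**Parametric Families.** For integers $t\ge1$, we minimize the $\ell+1\ge2$ objectives $Cx$ over

$$
X(t)=\{x=(x_I,x_C)\in\mathbb Z_+^r\times\mathbb R_+^{n-r}:\ (A_I+tA_I')x_I+A_Cx_C=b+tb',\ x_B\in\{0,1\}^s\}.
$$

All data are rational, $x_I=(x_B,x_N)$, and $A_I'$ vanishes outside the columns of $x_B$. We call the $s$ variables in $x_B$ *switches*. When $s=0$, the constraint matrix is fixed and only the right-hand side moves. Binary variables with constant coefficients may be placed in $x_N$.

We assume that $A_Nx_N+A_Cx_C=0$ has no nonzero nonnegative solution. The points of $X(t)$ then have norm $O(t)$.

**Descriptions.** Let $c^0$ be the first row of $C$, and let $C^{1:\ell}$ consist of the other rows. The RVF is

$$
z_t(\zeta)=\min\{c^0x:\ x\in X(t),\ C^{1:\ell}x\le\zeta\},
$$

with finite domain $\mathcal C_t$. Fixing the integer part gives the *bounding function* $\bar z_t(\,\cdot\,;x_I)$. The stability region of $x_I$ is the subset of $\mathcal C_t$ on which the two functions agree.

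Fix a rational tolerance $\theta\ge0$. A set $\mathcal S$ of integer parts is a *description* if

$$
\min_{x_I\in\mathcal S}\bar z_t(\zeta;x_I)\le z_t(\zeta)+\theta\qquad\text{for all }\zeta\in\mathcal C_t .
$$

Let $\mu(t)$ be the least size of a description. For $\theta=0$, these are the descriptions of Fallah et al., and positive $\theta$ measures error in the manner of their performance guarantee. Any algorithm that builds a description one integer part at a time needs at least $\mu(t)$ iterations. Implied constants below depend on the family and on $\theta$, but never on $t$.

**Example 1.** Let $\theta=0$ and

$$
z_t(\zeta)=\min\{-y:\ y\le\zeta,\ x\le y\le 2x,\ y\le t,\ x\in\mathbb Z,\ x\ge1\}.
$$

All $t$ feasible integer parts are efficient. A description is a cover of $[1,t]$ by intervals $[x,2x]$, so $\mu(t)=\lceil\log_2t\rceil$ for $t\ge2$.

**Example 2.** Minimize $(-y_1-y_2,\,y_1,\,y_2)$ subject to $1\le y_1\le y_2\le t$ and $x\le y$, where $x\in\{1,\dots,t\}^2$. One switch, with big-M coefficient $t$, imposes either

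$$
y_1\le x_1+1,\quad y_2\le2x_2\qquad\text{or}\qquad y_1\le2x_1,\quad y_2\le x_2+x_1 .
$$

For powers of two $\omega_1\le\omega_2$, the points with $y_k\in[\omega_k,2\omega_k)$ can be covered by $\omega_1$ rectangles of the first kind or by $\omega_2/\omega_1$ squares of the second. Summing the smaller number over all pairs gives $\mu(t)=O(\sqrt t)$. The volume argument of Section 5 gives a matching lower bound.

Section 2 reviews related work. Section 3 reduces the problem to covering lattice simplices. Section 4 proves the two growth laws, and Section 5 shows that they are sharp. Section 6 concludes.

## 2 Related Work

### 2.1 Multiobjective Optimization and Value Functions

Ralphs and Hassanzadeh (2014) described the classical value function by a discrete set of integer parts, and Fallah et al. (2023) extended this to the RVF and the EF. The GoNDEF algorithm of Rasmi and Türkay (2019) also works through the efficient integer parts. These works do not determine the growth of a smallest description.

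Two other lines of work seek small covering sets. Papadimitriou and Yannakakis (2000) obtain them by allowing multiplicative error in every objective. Here at most one objective has any error, and that error is additive. Kurtz (2024) bounds the number of integer recourse policies needed in two-stage robust optimization by counting regions of a hyperplane arrangement. His results are general upper bounds, whereas we seek the order of growth of each individual family.

### 2.2 Parametric Counting and Covering

De Loera, Hemmecke, and Köppe (2009) count the nondominated points of pure integer problems with generating functions. More generally, call a set of integer vectors *Presburger* if it is defined from linear inequalities by Boolean operations and integer quantifiers. Woods (2015) proved that the counting functions of such sets are piecewise quasi-polynomials. Bogart, Goodrick, and Woods (2017) allowed the coefficients to depend on one parameter.

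Hence $\mu$ is eventually a quasi-polynomial when $n=r$ and $\theta=0$. This is the closest earlier result known to us, and both examples show that it fails for mixed problems.

Grouping points by the binary magnitudes of their slacks is an idea from bounds on the number of vertices of integer hulls (Hayes and Larman, 1983; Cook et al., 1992). We also use the following two results.

* **Semilinearity** (Ginsburg and Spanier, 1966; see also Woods, 2015, Section 2). A Presburger set is a computable finite union of sets $\{v^0+\sum_kp_kv^k:p_k\in\mathbb Z_+\}$, where the vectors are integral and $v^1,v^2,\dots$ are linearly independent.
* **Proximity** (Cook et al., 1986, with zero objective). Let $G$ be an integer matrix. If $\{x:Gx\le h\}$ contains an integer point, then each of its points is within a distance depending only on $G$ of one of its integer points.

Section 5 uses results of Alon et al. (2008) and Berger (1966), which are stated in Appendix B.

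## 3 The Structure of a Description

### 3.1 A Finite Test Set

Eliminate $x_C$ by the Fourier–Motzkin method. This gives integer linear forms $g_1,\dots,g_q$ and integer polynomials $f_1,\dots,f_q$ such that, for integral $x_I$ with $x_B$ binary,

$$
\bar z_t(\zeta;x_I)\le w\iff g_i(\zeta,w)\le f_i(t,x_I)\quad\text{for all }i. \tag{1}
$$

The inequalities $x_N\ge0$ are included. Each $f_i$ is affine in $(t,x_N)$ once $x_B$ is fixed.

Given a positive integer $W$ and a point $u\in\mathbb Z^{\ell+1}$, define the integer *slacks*

$$
\psi_i(u,x_I)=Wf_i(t,x_I)-g_i(u).
$$

We say that $x_I$ *covers* $u$ if all slacks are nonnegative, that is, if $u/W\in\operatorname{epi}\bar z_t(\,\cdot\,;x_I)$.

**Proposition 1.** There are an integer $W$ and finite sets $U_t\subseteq\mathbb Z^{\ell+1}$ such that $\mathcal S$ is a description if and only if its members cover $U_t$. The set $\{(t,u):u\in U_t\}$ is Presburger, and a point of $U_t$ is determined by its first $\ell$ coordinates.

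*Proof.* Let $W_0$ be a denominator of $\theta$. Classify the points $v\in\mathbb R^{\ell+1}$ by the vector $(\lceil W_0g_i(v)\rceil)_i$. Each class contains a rational point, and there are finitely many classes up to integer translation. So for some multiple $W$ of $W_0$, every class meets the grid $\frac1W\mathbb Z^{\ell+1}$.

A set $\mathcal S$ is a description exactly when the epigraphs of its bounding functions cover $\operatorname{epi}(z_t+\theta)$. By (1), all these epigraphs are unions of classes. It therefore suffices to test grid points, and only the lowest one above each $\zeta$.

Choose an integer $R$ with $\|Cx\|_\infty\le Rt$ on $X(t)$. Truncating the coordinates of $\zeta$ from above at $Rt$ changes the value of no bounding function. We may thus take

$$
U_t=\{(W\zeta,\lceil W(z_t(\zeta)+\theta)\rceil):\ \zeta\in\mathcal C_t\cap\tfrac1W\mathbb Z^\ell,\ \zeta\le Rt\mathbf 1\}.
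$$

Let $e$ be the last unit vector. Apart from the bound on $\zeta$, membership of $u$ says that $u-W\theta e$ is covered by some integer part and $u-(W\theta+1)e$ by none. After enumerating the values of $x_B$, this is a Presburger condition. ∎

### 3.2 Decomposition into Simplices

For $u\in U_t$, let $J(t,u)\subseteq\{0,1\}^s$ be the nonempty set of switch settings of the integer parts covering $u$. For $j\in J(t,u)$, put

$$
\sigma_i^j(t,u)=\max\{\psi_i(u,x_I):\ x_I\text{ covers }u,\ x_B=j\}.
$$

For each $J$, the set of tuples $(t,u,(\sigma_i^j)_{i,\,j\in J})$ with $u\in U_t$ and $J(t,u)=J$ is Presburger. Decompose it by semilinearity, and discard the components that are single points, since they affect only finitely many $t$. We call each remaining component

$$
\{v^0+p_1v^1+\dots+p_{d+1}v^{d+1}:\ p\in\mathbb Z_+^{d+1}\}
$$

a *piece*.

A tuple is determined by $t$ and the first $\ell$ coordinates of $u$. The vectors $v^1,\dots,v^{d+1}$ therefore remain independent when projected onto these coordinates, so $d\le\ell$. Their $\sigma$-coordinates are nonnegative. Their $t$-coordinates are positive, because $t\ge1$ and each $U_t$ is finite.

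After replacing these vectors by multiples and splitting the pieces accordingly, we may assume that all their $t$-coordinates equal one number $D$. A piece whose base point has $t$-coordinate $t^0$ then contributes to $U_t$ for all large $t\equiv t^0\pmod D$. Its contribution is a copy of

$$
\Sigma_T=\{p\in\mathbb Z_+^{d+1}:\ p_1+\dots+p_{d+1}=T\},\qquad T=(t-t^0)/D .
$$

Let $\tau(T)$ be the least number of integer parts covering this copy. For large $t$, the value $\mu(t)$ lies between the maximum and the sum of $\tau$ over the contributing pieces. It suffices to study one piece.

A *chart* is a numbering of the $d+1$ coordinates. Given a chart, we identify $p$ with $(p_1,\dots,p_d)\in\mathbb Z^d$ and set $p_0=0$. There are integer linear forms $M_i$ on $\mathbb R^d$, independent of $t$ and $x_I$, such that

$$
\psi_i(p',x_I)=\psi_i(p,x_I)-M_i(p'-p). \tag{2}
$$

Let $\kappa_j(i)$ be the largest $k\ge1$ for which $v^k$ has a positive $\sigma_i^j$-coordinate, or $0$ if there is none.

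**Proposition 2.** The following hold for some constant $c>0$.

1. For all $p\in\Sigma_T$ and $j\in J$, a single integer part covers every $p'\in\Sigma_T$ that satisfies $M_i(p'-p)\le c\,(1+p_{\kappa_j(i)})$ for all $i$.
2. If $x_I$ covers $p,p'\in\Sigma_T$, then $j=x_B$ lies in $J$, and $M_i(p'-p)\le O(1+\max_{k\le\kappa_j(i)}p_k)$ for all $i$.

*Proof.* For the first part, average $q$ integer parts that attain $\sigma_1^j,\dots,\sigma_q^j$ at $p$. The $i$th slack of the average is at least $\sigma_i^j/q\ge p_{\kappa_j(i)}/q$. Apply proximity in the variables $x_N$. This gives an integer part whose slacks at $p$ are at least $\max\{0,\,p_{\kappa_j(i)}/q-K_0\}$, for a constant $K_0$.

Choose $c$ so that $\lfloor c(1+y)\rfloor\le\max\{0,\,y/q-K_0\}$ for all $y\ge0$. Since $M_i(p'-p)$ is an integer, the claim follows from (2).

For the second part, (2) gives $M_i(p'-p)\le\psi_i(p,x_I)\le\sigma_i^j(p)$. ∎

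### 3.3 Covering a Box

Fix $j\in J$. Assign *level* $k$ to the coordinate form $\delta\mapsto\delta_k$ on $\mathbb R^d$, and level $\kappa_j(i)$ to $M_i$. Let $V_h$ be the common kernel of the forms of level less than $h$, so that

$$
\mathbb R^d=V_0\supseteq V_1\supseteq\dots\supseteq V_{d+1}=\{0\}.
$$

Define $m_h^j=d-h+1-\dim V_h$ for $h=1,\dots,d+1$. Then

$$
0\le m_h^j\le m_{h+1}^j+1\quad(h\le d),\qquad m_{d+1}^j=0. \tag{3}
$$

A *scale vector* is a sequence $1=\omega_0\le\omega_1\le\dots\le\omega_{d+1}$. Put

$$
F_j(\omega)=\prod_{h=1}^{d+1}(\omega_h/\omega_{h-1})^{m_h^j}.
$$

This quantity measures the cost of covering the points with $p_k\approx\omega_k$ under the switch setting $j$. The following lemma, proved in Appendix A, makes this precise.

**Lemma 1.** Fix $\Lambda\ge1$ and $\varepsilon>0$, and let $Q=\{p\in\mathbb Z^d:0\le p_k\le\Lambda\omega_k\text{ for }k\le d\}$. The following hold with constants independent of $\omega$.

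1. $Q$ splits into $O(F_j(\omega))$ parts, on each of which every $M_i$ varies by at most $\varepsilon\omega_{\kappa_j(i)}$.
2. An integer part with $x_B=j$ covers $O(\omega_1\cdots\omega_d/F_j(\omega))$ points of $Q\cap\Sigma_T$.

Call $p\in\Sigma_T$ *ordered* if $p_1\le\dots\le p_{d+1}$. Every point is ordered in some chart.

Let $L=\lfloor\log_2(1+T)\rfloor$. The *dyadic scale vector* of an ordered point has $\omega_{d+1}=2^L$, and for $k\le d$ its entry $\omega_k$ is the largest power of two not exceeding $1+p_k$. Thus

$$
\omega_k/(d+1)\le1+p_k\le2\omega_k\qquad(k=0,\dots,d+1). \tag{4}
$$

## 4 Growth of a Smallest Description

We disregard residue classes on which $X(t)$ is empty for all large $t$.

### 4.1 The Exponent

A *profile* is a vector $m\in\mathbb Z_+^\ell$ with $m_\ell\le1$ and $m_h\le m_{h+1}+1$ for $h<\ell$. For a nonempty set $\mathcal M$ of profiles, define

$$
\operatorname{val}(\mathcal M)=\max_{\rho\ge0,\ \mathbf 1^\top\rho=1}\ \min_{m\in\mathcal M}\rho^\top m .
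$$

This is the value of a matrix game, so it is rational. In our application, one player chooses the scales of a region of the frontier and the other chooses the switch setting used to cover it.

**Theorem 1.** There is an integer $D$ such that, on each residue class modulo $D$,

$$
\mu(t)=\Omega(t^\alpha)\qquad\text{and}\qquad\mu(t)=O(t^\alpha\log^\ell t),
$$

where $\alpha=\operatorname{val}(\mathcal M)$ for a set $\mathcal M$ of at most $2^s$ profiles. The period and the exponents are computable.

*Proof.* Fix a piece and a chart. By (3), padding the vectors $(m_1^j,\dots,m_d^j)$, $j\in J$, with zeros gives a set of at most $2^s$ profiles. Let $\alpha$ be its value, attained at $\rho$.

Put $\omega_k=T^{\rho_1+\dots+\rho_k}$ for $k\le d$, and $\omega_{d+1}=T$. Then $F_j(\omega)\ge T^\alpha$ for every $j\in J$. The box $0\le p_k\le\omega_k/(d+1)$, $k\le d$, lies in $\Sigma_T$ and has $\Omega(\omega_1\cdots\omega_d)$ points. Lemma 1(2) gives $\tau(T)=\Omega(T^\alpha)$.

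Next, consider the ordered points with a given dyadic scale vector $\omega$. The numbers $L^{-1}\log_2(\omega_h/\omega_{h-1})$, $h\le d$, sum to at most $1$. Hence $F_j(\omega)\le2^{\alpha L}$ for some $j\in J$. Partition these points by Lemma 1(1), with $\varepsilon=c/(d+1)$. By (4) and Proposition 2(1), each part is covered by one integer part. There are at most $(L+1)^d$ dyadic scale vectors, so $O(T^\alpha L^d)$ integer parts cover all ordered points.

The theorem follows by taking the largest $\alpha$ over all charts of the contributing pieces. Every step of the construction is effective. ∎

### 4.2 The Exact Order for a Fixed Constraint Matrix

The gap in Theorem 1 arises because one integer part can serve many scales at once. Without switches, we can determine exactly how much this saves.

**Theorem 2.** Let $s=0$. On each residue class modulo $D$,

$$
\mu(t)=\Theta(t^\alpha\log^\beta t)
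$$

for computable nonnegative integers $\alpha,\beta$ with $\alpha+\beta\le\ell$.

Fix a piece and a chart. There is only one switch setting, so we drop the index $j$. Put

$$
\alpha=\max_hm_h,\qquad H=\{h\in\{1,\dots,d+1\}:m_h=\alpha\}.
$$

For $1\le k<h'\le d+1$, call $k$ *$h'$-free* if there is a vector $\gamma\in\mathbb Z^d$ with

$$
\gamma_k>0,\qquad\gamma_{k'}=0\ \ (k'<h',\ k'\ne k),\qquad M_i\gamma\le0\ \ (\kappa(i)<h'). \tag{5}
$$

Informally, $p_k$ can then grow up to the scale of $p_{h'}$ without a change of integer part.

A *block* is an interval of indices $[h,h')$ with $h<h'$ and $h,h'\in H$. It is *rigid* if it contains an index that is not $h'$-free. Let $\beta$ be the largest number of pairwise disjoint rigid blocks. Since $m_h\le d-h+1$, all blocks lie in $\{1,\dots,d-\alpha\}$. Thus $\alpha+\beta\le d\le\ell$.

**Lemma 2.** $\tau(T)=\Omega(T^\alpha\log^\beta T)$.

*Proof.* The case $\beta=0$ was shown in the proof of Theorem 1. Otherwise, let $[h_a,h_a')$, $a=1,\dots,\beta$, be disjoint rigid blocks, listed from left to right. In block $a$, pick an index $k_a$ that is not $h'_a$-free. By Farkas' lemma, there is an identity of linear forms

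$$
\delta_{k_a}=\sum_{\kappa(i)<h_a'}y_i\,M_i\delta+\sum_{k<h_a',\ k\ne k_a}y_k'\,\delta_k,\qquad y_i\ge0. \tag{6}
$$

Let $\eta>0$ be a small constant and $K$ a large one. For each $a$, choose $\nu_a=K^{e_a}T^{(a-1)/\beta}\le T^{a/\beta}$ with an integer $e_a\ge1$. There are $\Omega(\log^\beta T)$ choices of $\nu$.

Set $\omega_k=\nu_a$ for $k$ in block $a$. For $k$ outside the blocks, set $\omega_k=T^{a/\beta}$, where $a$ is the number of blocks to the left of $k$. This scale vector ends at $T$ and increases only at indices in $H$, so $F(\omega)=T^\alpha$.

Let $Q_\nu\subseteq\Sigma_T$ be given by

$$
\frac{\nu_a}{2d+2}\le p_{k_a}\le\frac{\nu_a}{d+1}\quad(a=1,\dots,\beta),\qquad0\le p_k\le\eta\omega_k\quad\text{for all other }k\le d .
$$

It has $\Omega(\omega_1\cdots\omega_d)$ points. By Lemma 1(2), covering it takes $\Omega(T^\alpha)$ integer parts.

It remains to show that no integer part covers points $p\in Q_\nu$ and $p'\in Q_{\nu'}$ with $\nu\ne\nu'$. Suppose one does, say with $\nu_a'\ge K\nu_a$, and put $\delta=p'-p$. We bound the terms of (6).

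* If $\kappa(i)<h_a'$, then $M_i\delta\le O(\nu_a)$ by Proposition 2(2).
* If $k<h_a$, then $|\delta_k|\le T^{(a-1)/\beta}\le\nu_a$.
* If $k\ne k_a$ lies in block $a$, then $|\delta_k|\le\eta\nu_a'$.

Hence $\delta_{k_a}\le O(\eta+1/K)\,\nu_a'$, with a constant independent of $\eta$ and $K$. But $\delta_{k_a}\ge\big(\frac1{2d+2}-\frac1K\big)\nu_a'$. This is a contradiction when $\eta$ is small and $K$ is large. ∎

**Lemma 3.** The ordered points can be covered by $O(T^\alpha\log^\beta T)$ integer parts.

*Proof.* We move each point to a base point with few distinct scales, and show that a sufficiently fine cover of the base points also covers the original points.

For any finite family of intervals, the largest number of pairwise disjoint members equals the least number of points meeting all members. Choose $\beta$ indices that meet every rigid block, and cut the sequence $1,\dots,d+1$ after each of them. This gives $\beta+1$ *runs*. If $h<h'$ belong to $H$ and lie in the same run, then every $k\in[h,h')$ is $h'$-free.

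*The base point.* Let $K$ be a large constant, and let $p$ be ordered, with dyadic scale vector $\omega$. Call $h\in H$ *long* if $\omega_h>K\omega_{h-1}$. In each run with at least two long indices, let $h$ and $h'$ be the first and last of them. We *collapse* the block $[h,h')$ by setting $\omega_k^*=\omega_{h-1}$ for $k\in[h,h')$. Elsewhere, set $\omega_k^*=\omega_k$.

Then $\omega^*$ is a scale vector with at most one long index per run. Moreover, $\omega^*_{h'}=\omega_{h'}$ for each collapsed block.

For each $k$ in a collapsed block $[h,h')$, take a vector $\gamma^k$ satisfying (5), chosen in advance for the pair $(k,h')$. Put

$$
a_k=\Big\lfloor\frac{p_k-\omega_{h-1}}{\gamma_k^k}\Big\rfloor,\qquad p^*=p-\sum_{k\text{ collapsed}}a_k\gamma^k .
$$

Since $h$ and $h'$ are long, $0\le a_k\le2\omega_{h'}^*/K$.

The term $a_k\gamma^k$ brings coordinate $k$ into $[\omega_k^*,\omega_k^*+\gamma_k^k)$. Otherwise it affects only coordinates $k'\ge h'$, including the implicit coordinate $d+1$, and it changes each by $O(\omega_{k'}^*/K)$. For large $K$ and a constant $\Lambda$, (4) therefore gives

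$$
\omega_k^*/(2d+2)\le1+p_k^*\le\Lambda\omega_k^*\qquad(k=0,\dots,d+1). \tag{7}
$$

Since $p^*$ is integral, it follows that $p^*\in\Sigma_T$.

Now consider $M_i(p-p^*)=\sum_ka_kM_i\gamma^k$. Terms from blocks with $h'>\kappa(i)$ are nonpositive by (5). The other terms are $O(\omega^*_{\kappa(i)}/K)$. With $\varepsilon=c/(4d+4)$ and $K$ large, we obtain

$$
M_i(p-p^*)\le\varepsilon\omega_{\kappa(i)}^*\qquad\text{for all }i. \tag{8}
$$

*The cover.* For each $\omega^*$, partition the base points that arise with it by Lemma 1(1), and choose one base point $\hat p$ in each nonempty part. If $p^*$ lies in the part of $\hat p$, then (7) and (8) give

$$
M_i(p-\hat p)\le2\varepsilon\omega_{\kappa(i)}^*\le c\,(1+\hat p_{\kappa(i)}).
$$

So the integer part that Proposition 2(1) provides for $\hat p$ covers $p$. In total, we use $O(\sum_{\omega^*}F(\omega^*))$ integer parts.

*The count.* The nonnegative integers $\Delta_h=\log_2(\omega_h^*/\omega_{h-1}^*)$ sum to $L$. Since $m_h\le\alpha-1$ outside $H$,

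$$
F(\omega^*)\le2^{\alpha L}\prod_{h\notin H}2^{-\Delta_h}.
$$

Fix the $\Delta_h$ with $h\notin H$. The remaining ones have a prescribed sum, and at most $\beta+1$ of them exceed $\log_2K$. They can therefore be chosen in $O(L^\beta)$ ways. Summing the geometric series gives $O(2^{\alpha L}L^\beta)$. ∎

*Proof of Theorem 2.* Take the lexicographically largest pair $(\alpha,\beta)$ over all charts of the contributing pieces, and apply Lemmas 2 and 3. Condition (5) can be tested by linear programming, so the pair is computable. ∎

For a fixed matrix, a biobjective family thus needs $\Theta(1)$, $\Theta(\log t)$, or $\Theta(t)$ integer parts on each residue class, however many variables and constraints it has. A third objective adds the orders $\log^2t$, $t\log t$, and $t^2$.

## 5 Families with Prescribed Growth

Our constructions start from a geometric covering problem. Suppose that the constraints confine a continuous vector $y\in\mathbb R^\ell_+$ to a polytope $P_t(x_I)$, called a *slice*. Let $P_t$ be the union of the slices. We add slack variables to reach the standard form and use the objectives

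$$
(1+4\theta)\,(-\mathbf 1^\top y,\ y_1,\dots,y_\ell).
$$

**Lemma 4.** If the slices of $\mathcal S$ cover $P_t$, then $\mathcal S$ is a description. Conversely, if $\mathcal S$ is a description, then every point of $P_t$ is within $1$-norm distance $\theta/(1+4\theta)<\frac14$ of a slice of $\mathcal S$.

*Proof.* The objectives depend only on $y$, which gives the first claim. For $y\in P_t$ and $\zeta=(1+4\theta)y$, we have $z_t(\zeta)=-\mathbf 1^\top\zeta$. So some slice of a description contains a point $y'\le y$ with $(1+4\theta)\mathbf 1^\top(y-y')\le\theta$. ∎

**Theorem 3.** For every $\ell$, $s$, and $\theta$, each exponent allowed by Theorem 1 occurs. For $s=0$, each pair allowed by Theorem 2 occurs.

*Proof.* We begin with the pairs. Take $y\in[1,t]^\ell$ and $x\in\{1,\dots,t\}^\ell$, and impose

$$
x_k\le y_k\le x_k+1\quad(k\le\alpha),\qquad x_k\le y_k\le2x_k\quad(\alpha<k\le\alpha+\beta).
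$$

A product of one-dimensional covers has $O(t^\alpha\log^\beta t)$ slices. For the lower bound, consider the points whose first $\alpha$ coordinates are even, whose next $\beta$ are powers of four, and whose other coordinates are $1$. No slice is within distance $\frac14$ of two of them.

Now let $\mathcal M$ be a set of at most $2^s$ profiles, with value $\alpha$ attained at $\rho$. For $m\in\mathcal M$, the sequence $h+m_h$ is nondecreasing and at most $\ell+1$. Let $\pi_m(k)$ be the largest $h$ with $h+m_h\le k$, or $0$ if there is none. Then $\pi_m(k)\le k$, and $\pi_m(k)<h\le k$ holds for exactly $m_h$ values of $k$. For all $1=\omega_0\le\dots\le\omega_\ell$, it follows that

$$
\prod_{k=1}^\ell\frac{\omega_k}{\omega_{\pi_m(k)}}=\prod_{h=1}^\ell\Big(\frac{\omega_h}{\omega_{h-1}}\Big)^{m_h}. \tag{9}
$$

Map the switch settings onto $\mathcal M$. Take $1\le y_1\le\dots\le y_\ell\le t$, $x\in\{1,\dots,t\}^\ell$, $x\le y$, and $x_0=1$. For a setting $j$ with profile $m$, impose

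$$
y_k\le x_k+x_{\pi_m(k)}+t\,\|x_B-j\|_1\qquad(k=1,\dots,\ell).
$$

The norm is affine in the binary vector $x_B$, and the constraint is vacuous unless $x_B=j$.

For the upper bound, let $\omega_k$ be the largest power of two not exceeding $y_k$. For each such $\omega$, fix $m\in\mathcal M$ for which (9) is at most $t^\alpha$. Obtain $x_k$ by rounding $y_k$ down to a multiple of $\omega_{\pi_m(k)}$. Since $x_k\ge\omega_k$ for all $k$, the resulting slice contains $y$. By (9), each $\omega$ produces at most $t^\alpha$ slices. Hence $\mu(t)=O(t^\alpha\log^\ell t)$.

For the lower bound, put $\omega_k=(t/(\ell+1))^{\rho_1+\dots+\rho_k}$. The points with $y_k=1+a_1+\dots+a_k$, where $0\le a_h\le\omega_h$, form a subset of $P_t$ of volume $\omega_1\cdots\omega_\ell$. A slice within distance $\frac14$ of this set has $x_k=O(\omega_k)$ for all $k$. Its $\frac14$-neighborhood therefore has volume $O(\prod_k\omega_{\pi_m(k)})$, where $m$ is its profile. By (9), this is $O(t^{-\alpha}\omega_1\cdots\omega_\ell)$. Hence $\mu(t)=\Omega(t^\alpha)$. ∎

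**Corollary 1.** With at least one switch, the possible exponents are $\{0,1\}$ for two objectives and $\{0,\frac12,1,2\}$ for three. Over all $\ell$ and $s$, they are exactly the nonnegative rationals.

*Proof.* For $\ell=1$, the profiles are $0$ and $1$. For $\ell=2$, they are $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, and $(2,1)$. A set containing $(0,0)$ has value $0$. Any other set containing both $(1,0)$ and $(0,1)$ has value $\frac12$. The set $\{(2,1)\}$ has value $2$, and all remaining sets have value $1$.

To obtain a positive rational $a/a'$, split $\ell=aa'$ coordinates into $a'$ consecutive groups of length $a$. For each group, take the profile that equals $(a,a-1,\dots,1)$ there and vanishes elsewhere. This set has value $a/a'$. ∎

The next result limits how far the two growth laws can be refined. Let $\lambda_2(t)=\lceil\log_2t\rceil$, and let $\lambda_{k+1}(t)$ be the number of applications of $\lambda_k$ needed to bring $t$ to at most $1$. These functions form the inverse Ackermann hierarchy, with $\lambda_3=\log^*$.

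**Theorem 4.**

1. For every $k\ge3$ and every $\theta$, some family with switches has $\mu(t)=\Theta(t\,\lambda_k(t))$.
2. Given a family with three objectives, $s=0$, $\theta=0$, and $\mu(t)=\Theta(t^2)$, it is undecidable whether $\mu(t)/t^2\to2$.

The proof is in Appendix B. By the first part, Theorem 2 does not extend to families with switches, even if $\alpha$ and $\beta$ are allowed to be real.

## 6 Conclusions

Continuous variables turn the size of a smallest description from a count into a covering number. Quasi-polynomiality is lost, but for a fixed constraint matrix the order is always $t^\alpha\log^\beta t$, with computable integer exponents. The exponent $\alpha$ is an integer because integer parts that serve the same point can be averaged and rounded. Switches prevent this, and the competition between their settings produces fractional exponents.

Two questions remain open. We have not classified the lower-order factors that occur with switches, although Theorem 4 shows that there are infinitely many. Also, our procedure for finding the exponents passes through a semilinear decomposition, and we have not determined the complexity of computing them.

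## References

Alon, N., Kaplan, H., Nivasch, G., Sharir, M., and Smorodinsky, S. (2008). Weak ε-nets and interval chains. *Journal of the ACM* 55(6).

Berger, R. (1966). The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66.

Bogart, T., Goodrick, J., and Woods, K. (2017). Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis*. arXiv:1608.08520.

Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34.

Cook, W., Hartmann, M., Kannan, R., and McDiarmid, C. (1992). On integer points in polyhedra. *Combinatorica* 12.

De Loera, J. A., Hemmecke, R., and Köppe, M. (2009). Pareto optima of multicriteria integer linear programs. *INFORMS Journal on Computing* 21.

Fallah, S., Ralphs, T. K., and Boland, N. L. (2023). On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

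Ginsburg, S., and Spanier, E. H. (1966). Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16.

Hayes, A. C., and Larman, D. G. (1983). The vertices of the knapsack polytope. *Discrete Applied Mathematics* 6.

Kurtz, J. (2024). Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Papadimitriou, C. H., and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*.

Ralphs, T. K., and Hassanzadeh, A. (2014). On the value function of a mixed integer linear optimization problem and an algorithm for its construction. Technical report, Lehigh University.

Rasmi, S. A. B., and Türkay, M. (2019). GoNDEF: an exact method to generate all non-dominated points of multi-objective mixed-integer linear programs. *Optimization and Engineering* 20.

Woods, K. (2015). Presburger arithmetic, rational generating functions, and quasi-polynomials. *Journal of Symbolic Logic* 80. arXiv:1211.0020.

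## Appendix A Proof of Lemma 1

The spaces $V_h$ are rational and nested. We can therefore choose a basis $a^1,\dots,a^d$ of $\mathbb Z^d$ such that each $V_h$ is spanned by part of it. Let $y_1,\dots,y_d$ be the coordinates in this basis, and let $h(k)\le d$ be the largest $h$ with $a^k\in V_h$. We use three facts.

* A form of level $h$ is a linear combination of the $y_k$ with $h(k)\le h$, because it vanishes on the other basis vectors.
* Each $y_k$ is a linear combination of forms of level at most $h(k)$, because it vanishes on $V_{h(k)+1}$.
* Exactly $\dim V_h$ indices $k$ have $h(k)\ge h$, so

$$
\prod_{k=1}^d\omega_{h(k)}=\prod_{h=1}^{d+1}\Big(\frac{\omega_h}{\omega_{h-1}}\Big)^{\dim V_h}=\frac{\omega_1\cdots\omega_d}{F_j(\omega)}. \tag{10}
$$

For the first part of the lemma, tile $\mathbb Z^d$ by boxes on which $y_k$ takes $\lceil\varepsilon'\omega_{h(k)}\rceil$ consecutive values. If the constant $\varepsilon'$ is small enough, each form of level $h$ varies by at most $\varepsilon\omega_h$ on a tile. This applies both to the $M_i$ and to the coordinates $p_k$. The tiles that meet $Q$ thus lie in a set of $O(\omega_1\cdots\omega_d)$ points. Each has $\Omega(\prod_k\omega_{h(k)})$ points, so by (10) there are $O(F_j(\omega))$ of them.

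For the second part, consider the points of $Q\cap\Sigma_T$ covered by one integer part. Apply Proposition 2(2) to each pair of them, in both orders. Together with the bounds defining $Q$, this shows that every form of level $h\le d$ varies by $O(\omega_h)$ on these points. Hence $y_k$ takes $O(\omega_{h(k)})$ values, and (10) gives the bound. ∎

## Appendix B Proof of Theorem 4

**Part 1.** A *chain* in $\{1,\dots,t\}$ consists of the $2k$ integer intervals $(a_{i-1},a_i]$ determined by integers $0\le a_0<\dots<a_{2k}\le t$. A triple of integers *stabs* the chain if its entries lie in three different intervals. Alon et al. (2008) proved that, for $k\ge3$, the least number $Z(t)$ of triples needed to stab every chain is $\Theta(t\,\lambda_k(t))$.

Take $y_0,\dots,y_{2k}\in[0,t]$ with $y_{i-1}+1\le y_i$, and take $x\in\{1,\dots,t\}^3$. Switches with big-M coefficient $t$ select indices $1\le i_1<i_2<i_3\le2k$ and impose

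$$
y_{i_h-1}\le x_h\le y_{i_h}\qquad(h=1,2,3).
$$

For $y\in P_t$, the numbers $\lfloor y_i\rfloor$ determine a chain whose $i$th interval lies in $[y_{i-1},y_i]$. A stabbing family, combined with all choices of indices, therefore covers $P_t$. Thus $\mu(t)\le\binom{2k}3Z(t)$.

Conversely, a chain in $\{1,\dots,t-1\}$ gives the point of $P_t$ with $y_i=a_i+\frac12$. If a slice is within distance $\frac14$ of this point, then its triple $x$ stabs the chain. By Lemma 4, $\mu(t)\ge Z(t-1)$.

**Part 2.** A Wang tile is a unit square with colored edges. Berger (1966) proved that it is undecidable whether translates of a given finite set of Wang tiles can tile the plane with matching colors on adjacent edges.

Represent the colors by distinct rationals in $(0,\frac1{100}]$. To a tile with colors $c_W,c_E,c_S,c_N$, associate the polygon

$$
-\tfrac12+c_W\xi_2\le\xi_1\le\tfrac12+c_E\xi_2,\qquad-\tfrac12+c_S\xi_1\le\xi_2\le\tfrac12+c_N\xi_1,\qquad|\xi_1|+|\xi_2|\le\tfrac9{10}.
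$$

Add three axis-parallel squares of side $\frac12$: a *corner square* centered at $(\frac12,\frac12)$, and *edge squares* centered at $(\frac12,0)$ and $(0,\frac12)$.

Take $y\in[0,t]^2$ and $x\in\{0,\dots,t\}^2$ with $\|y-x\|_\infty\le1$. Binary variables select one of the shapes and require $\xi=y-x$ to lie in it. Since $\xi$ is bounded, constant coefficients suffice, so $s=0$. The union of the slices is $[0,t]^2$. By Lemma 4, $\mu(t)$ is the least number of slices covering it, which is $O(t^2)$.

Each of the $(t+1)^2$ lattice points is covered only by tile polygons placed at that point. Each of the $t^2$ centers of lattice cells is covered only by its corner square. Hence $\mu(t)\ge2t^2+2t+1$.

Suppose that we use these corner squares and exactly one tile polygon at each lattice point. Each polygon contains $\{\|\xi\|_\infty\le\frac14\}$, so only the regions occupied by edge squares remain to be covered. Consider the region between $x$ and $x+(1,0)$. The two adjacent polygons cover exactly its points with

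$$
\xi_1\le\tfrac12+c_E\xi_2\qquad\text{or}\qquad\xi_1\ge\tfrac12+c_W'\xi_2,
$$

where $c_E$ and $c_W'$ are the facing colors. No other tile polygon or corner square meets its interior. The region is therefore covered if and only if $c_E=c_W'$. The same holds for vertical neighbors.

If the tiles tile the plane, then $\mu(t)=2t^2+2t+1$ for every $t$. If they do not, compactness gives a square array of lattice points that admits no valid tiling. Each of $\Omega(t^2)$ disjoint translates of this array then needs an extra slice, either a second polygon at one of its points or an edge square between two of them. In that case, $\liminf\mu(t)/t^2>2$. ∎
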